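# Unreliable Entanglement Assistance Has Zero Marginal Cost on Almost Every Finite-Dimensional Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When entanglement assistance may fail, the sender trades guaranteed rate, which is always decoded, for excess rate, which is decoded only if the entanglement arrives. We ask how much guaranteed rate the first bits of excess rate cost. On the noiseless qubit channel, the price is half a bit per bit. We show that on almost every finite-dimensional channel it is zero. Specifically, if the channel has full Kraus rank and no classical input letter, then backing off by a small $\delta$ from the unassisted capacity yields an excess rate of order at least $\delta\log(1/\delta)$. No additivity is assumed. On all such channels, time division is strictly suboptimal, and entanglement distributed through an erasure link increases the capacity for every positive arrival probability. The order $\delta\log(1/\delta)$ is optimal if the channel is also entanglement breaking or depolarizing. An analogous lower bound holds for quantum information when the quantum capacity is positive.

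## I. Introduction

Shared entanglement can raise the classical capacity of a quantum channel [1], but its distribution often fails, and a sender without feedback cannot tell when. Pereg, Deppe, and Boche [2] proposed to encode two messages. Bob recovers the first, at a *guaranteed rate* $R$, in any event. He recovers the second, at an *excess rate* $R'$, if the entanglement has reached him. They characterized the achievable pairs by a regularized formula. The framework has since been extended to secrecy [3] and channel simulation [4].

The shape of this region is known in special cases. Time division between assisted and unassisted codes is optimal for the noiseless qubit channel, while a numerical example shows that it is suboptimal for a depolarizing channel [2]. Pereg [5] proved a single-letter formula for entanglement-breaking channels, and evaluated it for the qubit depolarizing channels in that class. These results do not say which behavior is typical.

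Consider a system that already operates at the unassisted capacity $C$. Its designer is offered an unreliable source of entanglement, and is willing to give up a small amount $\delta$ of guaranteed rate. *How much excess rate does this buy?* Time division gives an amount proportional to $\delta$.

We show that almost every finite-dimensional channel gives at least a constant times $\delta\log(1/\delta)$. It suffices that the channel have full Kraus rank and that no input state lose all coherence with its orthogonal complement. The boundary of the capacity region then has a vertical tangent at $(C,0)$. The bound loses only a factor $p$ when each of Bob's entangled qubits arrives with probability $p$. The gain therefore exceeds the sacrifice for every $p>0$, once $\delta$ is small enough. We prove a converse of the same order when the channel is also entanglement breaking or depolarizing.

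Logarithmic gains from weak entanglement are familiar in low-power and covert communication [1], [6], [7], where one perturbs a known product input. Related entropic singularities are used to prove positivity of quantum capacities [8], [9]. Here we must perturb a *capacity-achieving* input. In general, this input is unknown, and it may be entangled across channel uses [10]. A gain over the one-letter Holevo information would not answer the question.

Our construction applies to any input. At some positions, Alice applies a superposition of the identity and a Heisenberg–Weyl operator, with a small weight $\beta$ on the latter, and Bob is to hold the control qubit. Each such position costs $O(\beta)$, while its control qubit has mutual information of order $\beta\log(1/\beta)$ with the output. These gains need not add, since the control qubits inherit correlations from the codeword. We remove enough of the correlations by first measuring a vanishing fraction of the positions. This step adapts correlation rounding [11], [12].

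## II. Definitions and Related Work

### A. Notation and Information Measures

All systems are finite dimensional, and logarithms are natural. We write $H$ for entropy, $I(A;B)$ for mutual information, $D$ for relative entropy, and $I(A\rangle B)=-H(A|B)$ for coherent information. We set $H(K)=-\operatorname{Tr}K\log K$ for every operator $K\succeq0$. The standard entropy inequalities that we use can be found in [13]. Define the concave, nondecreasing function

$$
f(x)=\begin{cases}x\log(e/x),&0\le x\le1,\\ 1,&x>1.\end{cases}
$$

### B. Quantum Channel

Let $\mathcal N_{A\to B}$ be a memoryless channel with input dimension $d\ge2$ and output dimension $d_B\ge2$. Let $\mu$ be the smallest eigenvalue of its Choi operator

$$
J(\mathcal N)=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|).
$$

The channel has *full Kraus rank* if $\mu>0$. Note that $\mathcal N(\rho)\succeq\mu\mathbb 1$ for every state $\rho$, hence $\mu\le1/d_B$.

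**Definition 1.** A unit vector $|\psi\rangle$ is a *classical letter* of $\mathcal N$ if $\mathcal N(|\phi\rangle\langle\psi|)=0$ for all $|\phi\rangle\perp|\psi\rangle$. The channel is *regular* if it has full Kraus rank and no classical letter.

### C. Coding with Unreliable Assistance

We use the model of [2], and also allow the entanglement to arrive in part.

**Definition 2.** Fix $p\in(0,1]$. A classical code of length $n$ consists of a shared state $\Psi_{G_AG_B}$, encoding channels $\mathcal F^{m,m'}_{G_A\to A^n}$ for messages of rates $R$ and $R'$, and two decoders. The system $G_B$ is a register of qubits of unrestricted size. In the presence of assistance, each of these qubits reaches Bob independently with probability $p$, and he knows which ones have arrived. The first decoder estimates $m$ from $B^n$. The second estimates $(m,m')$ from $B^n$ and the received qubits.

The region $\mathcal C_p(\mathcal N)$ is the closure of the set of pairs $(R,R')$ for which both maximal error probabilities can be made to vanish.

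The capacity region of [2] is $\mathcal C_1(\mathcal N)$. All these regions are convex by time sharing. Our object of study is

$$
E_p(\delta)=\max\{R':(C(\mathcal N)-\delta,R')\in\mathcal C_p(\mathcal N)\},\qquad 0\le\delta\le C(\mathcal N).
$$

Since Bob can discard qubits, $E_p\le E_1$. For $p=1$, time division achieves the excess rate $\delta\,C_{\rm EA}(\mathcal N)/C(\mathcal N)$, where $C_{\rm EA}$ is the entanglement-assisted capacity.

For quantum codes, we take $p=1$. Following [2], Alice encodes two independent quantum messages. One, of rate $Q$, must be recoverable from $B^n$. The other, of rate $\bar Q$, must be recoverable from $B^nG_B$. We denote the closure of the set of achievable pairs $(Q,\bar Q)$ by $\mathcal Q(\mathcal N)$. In [2], the second rate is written $Q+Q'$. We do not require $\bar Q\ge Q$, nor does the achievability proof there.

### D. Related Work

The unassisted capacities are [14]–[16]

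$$
C(\mathcal N)=\lim_{n\to\infty}\frac1n\max I(X;B^n),\qquad
Q(\mathcal N)=\lim_{n\to\infty}\frac1n\max I(T\rangle B^n),
$$

where the maxima are over input ensembles and over pure states on $TA^n$, respectively. With assistance, we consider states of the form

$$
\omega_{XGB^n}=\sum_xp_X(x)|x\rangle\langle x|\otimes(\mathrm{id}\otimes\mathcal N^{\otimes n})(\varphi^x_{GA^n}).\tag{1}
$$

We will use the following parts of the known capacity theorems.

**Theorem 1** ([2], [5]).

(a) The region $\mathcal C_1(\mathcal N)$ is contained in the closure of the set of pairs with $nR\le I(X;B^n)_\omega$ and $nR'\le I(G;B^n|X)_\omega$, for some $n$ and some state (1).

(b) If $\mathcal N$ is entanglement breaking, then $n=1$ suffices in (a).

(c) For every input $\varphi_{A_1A_2A^n}$, the region $\mathcal Q(\mathcal N)$ contains all nonnegative pairs with

$$
nQ\le\min\{I(A_1\rangle B^n),H(A_1|A_2)\},\qquad n\bar Q\le\tfrac12I(A_2;B^n).
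$$

Assistance by noisy entanglement is studied in [17]–[20]. In particular, [18] and [19] fix a shared state and look for a channel that it helps, while [20] considers lossy distribution for bosonic channels. Our lower bounds concern an arbitrary regular channel, and the benchmark is its regularized capacity.

## III. Results

For a channel of full Kraus rank, a state $\rho_A$, and a unitary $U$ on $A$, define

$$
u=\operatorname{Tr}(U\rho),\qquad M_0=\mathcal N\big((U-u\mathbb 1)\rho\big),\qquad
F(\rho,U)=\operatorname{Tr}\big[M_0\,\mathcal N(\rho)^{-1}M_0^\dagger\big].\tag{2}
$$

With $U$ uniform over the $d^2$ Heisenberg–Weyl operators, set

$$
\kappa=\min_\rho\mathbb E_UF(\rho,U),\qquad a=\frac{2d\log d_B}{\mu}.\tag{3}
$$

Both constants involve a single use of the channel.

**Lemma 2.** For all $d,d_B\ge2$, the regular channels form an open set of full Lebesgue measure in the set of channels. Every regular channel has $\kappa>0$.

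The proof is given in Appendix B.

### A. Classical Communication

Our main result is the following.

**Theorem 3.** Let $\mathcal N$ be regular, and let $0<c<\kappa/a$. There exists $\delta_0>0$ such that

$$
E_p(\delta)\ge p\,c\,\delta\log\frac1\delta\qquad\text{for all }0<\delta\le\delta_0\text{ and }0<p\le1.
$$

The proof is given in Appendix C. In particular, the price $\delta/E_p(\delta)$ of a unit of excess rate tends to zero with $\delta$.

**Corollary 4.** For a regular channel and $p=1$, time division is strictly suboptimal at every guaranteed rate $0<R<C(\mathcal N)$. For a channel of full Kraus rank with a qubit input, time division is optimal if and only if the channel is classical-quantum.

*Proof.* A regular channel is not constant, so $C(\mathcal N)>0$. By Theorem 3, $E_1$ lies strictly above the time-division line for all small $\delta>0$. It is concave and is not below that line at $\delta=C(\mathcal N)$, which proves the first claim.

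If a qubit-input channel has a classical letter $\psi$, then it is classical-quantum in the basis $\{\psi,\psi^\perp\}$. For such a channel, $R+R'\le C_{\rm EA}=C$, and time division attains this bound. ∎

**Corollary 5.** Let $\mathcal N$, $c$, and $\delta_0$ be as in Theorem 3. For every $p\in(0,1]$, some pair in $\mathcal C_p(\mathcal N)$ has

$$
R+R'\ge C(\mathcal N)+\min\{\delta_0,e^{-2/(pc)}\}>C(\mathcal N).
$$

*Proof.* Take $\delta$ to be this minimum. Then $E_p(\delta)\ge2\delta$. ∎

**Remark 1.** For $p\le1/2$, the lost qubits can simulate the received ones, which we denote by $\tilde G$. Weak monotonicity then gives $H(A^n|\tilde GM)\ge0$, where $M$ is the message pair, and so $I(M;A^n\tilde G)\le n\log d$. Such entanglement is thus useless on a noiseless channel. By Corollary 5, it helps on almost every channel.

**Remark 2.** Neither condition in Definition 1 can simply be dropped. The noiseless qubit channel has no classical letter, yet $E_1(\delta)=2\delta$ [2]. A classical-quantum channel with positive definite outputs has full Kraus rank, yet $E_1(\delta)=\delta$.

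Next, we give two families for which the order in Theorem 3 cannot be improved.

**Theorem 6.** Let $0\le\delta\le C(\mathcal N)$.

(a) If $\mathcal N$ is entanglement breaking and has full Kraus rank, then

$$
E_1(\delta)\le\frac{2\delta+d^2f(4\delta)}{\mu}.
$$

(b) If $\mathcal N(\rho)=(1-\varepsilon)\rho+\varepsilon\mathbb 1/d$ with $0<\varepsilon<1$, then

$$
E_1(\delta)\le2f(\delta/b)+2(\delta/b)\log d,\qquad b=\frac{\varepsilon(1-\varepsilon)^2}{2d}.
$$

The proof is given in Appendix D. All channels close enough to the completely depolarizing channel are entanglement breaking [21]. Hence $E_1(\delta)=\Theta(\delta\log(1/\delta))$ on a nonempty open set of channels, for every $d,d_B\ge2$.

**Example 1.** The depolarizing channel in part (b) has $\mu=\varepsilon/d$ and no classical letter. Thus, for every fixed $d$, $\varepsilon\in(0,1)$, and $p>0$,

$$
E_p(\delta)=\Theta\big(\delta\log(1/\delta)\big)\qquad\text{as }\delta\to0.
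$$

For $d=2$, $\varepsilon\ge2/3$, and $p=1$, this can also be derived from the closed form in [5]. The present result covers the channels that do not break entanglement as well, including the case $\varepsilon=1/2$ examined numerically in [2].

### B. Quantum Communication

**Theorem 7.** Let $\mathcal N$ be regular with $Q(\mathcal N)>0$, and let $0<c<\kappa/a$. For all sufficiently small $\delta>0$,

$$
\Big(Q(\mathcal N)-\delta,\ \frac c2\,\delta\log\frac1\delta\Big)\in\mathcal Q(\mathcal N).
$$

The proof is given in Appendix E. Time division yields a second rate that is linear in $\delta$, so it is strictly suboptimal here as well.

## IV. Summary and Discussion

For regular channels, a small sacrifice of guaranteed rate is repaid by an unbounded factor in excess rate. The reason is that full-rank noise makes the output entropy per use Lipschitz under local changes of the input, uniformly in the blocklength. Bob's control qubits do not pass through this noise, and their entropy keeps its logarithmic singularity. Erasing some of them only scales the coefficient. On a noiseless channel, the output entropy has the same singularity, and the ratio stays finite.

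The results have three limitations. The coefficient $\kappa/a$ is explicit, but we do not claim that it is optimal, and $\delta_0$ comes from a compactness argument. The codes use the unlimited entanglement that the model permits. Finally, the converse covers only the two families in Theorem 6.

For those families, $E_1(0)=0$, so a positive excess rate always has a positive cost. We do not know whether some other finite-dimensional channel has $E_1(0)>0$.

## Appendix A: Information-Theoretic Tools

### A. Coding with Lost Qubits

The next lemma combines the two-layer scheme of [2] with position-based decoding [22].

**Lemma 8.** In (1), let $G$ be a register of qubits. Let $G_S$ be the subregister indexed by a random set $S$ that contains each index independently with probability $p$. Then

$$
\frac1n\big(I(X;B^n),\ \mathbb E_SI(G_S;B^n|X)\big)\in\mathcal C_p(\mathcal N).
$$

*Proof.* Treating $\mathcal N^{\otimes n}$ as one channel, we may assume $n=1$. Let $\tilde G$ be the received register, including the erasure pattern. Then $I(\tilde G;B|X)=\mathbb E_SI(G_S;B|X)$.

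Position-based decoding and the quantum Stein lemma give the following statement [22]. Let $r<I(\tilde G;B)_\sigma$. Suppose that one of $\lfloor e^{Nr}\rfloor$ registers is in the state $\sigma_{\tilde GB}^{\otimes N}$ jointly with $B^N$, and the others are independently in $\sigma_{\tilde G}^{\otimes N}$. Then a measurement identifies that register with vanishing maximal error as $N\to\infty$.

Fix $R<I(X;B)$ and a small $\eta>0$. For each $x$ in the support of $p_X$, let $N_x=\lfloor N(p_X(x)-\eta)\rfloor$, and choose $0\le r_x<I(\tilde G;B|X=x)$. Any of these rates is set to zero if its bound is zero. By the coding theorem of [14], [15], applied with typical codewords, there is a rate-$R$ code for $x\mapsto\mathcal N(\varphi_A^x)$ with vanishing maximal error, in which every codeword $x^N(m)$ contains each $x$ at least $N_x$ times.

For each $x$, the parties share $\lfloor e^{N_xr_x}\rfloor$ blocks, each in the state $(\varphi^x_{GA})^{\otimes N_x}$. The excess message $m'=(m'_x)_x$ selects one block for each $x$. Alice sends the $A$ systems of block $m'_x$ in the first $N_x$ positions where $x^N(m)$ equals $x$. In every remaining position $i$, she prepares $\varphi_A^{x_i(m)}$ locally.

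The state of $B^N$ is $\bigotimes_i\mathcal N(\varphi_A^{x_i(m)})$ for every $m'$, so Bob recovers $m$ without assistance. By the gentle measurement lemma, this changes the joint state by a vanishing trace distance. With assistance, he then finds each $m'_x$ by position-based decoding. The excess rate tends to $\sum_x(p_X(x)-\eta)r_x$, and the lemma follows by closure. ∎

### B. The Cost of a Local Change

**Lemma 9.** Let $\mathcal N$ have full Kraus rank, let $\mathcal M_{A\to B}$ be any channel, and let $\beta\in[0,1]$. For every state $\rho_{TZA}$, replacing $\mathcal N$ by $(1-\beta)\mathcal N+\beta\mathcal M$ decreases $I(T;BZ)$ by at most $a\beta$.

*Proof.* Put $\gamma=\mu/d$. Since $J(\mathcal M)\preceq d\mathbb 1$, the map $\mathcal N_0=(\mathcal N-\gamma\mathcal M)/(1-\gamma)$ is a channel. For $Z'\in\{Z,TZ\}$, let $h(s)$ be $H(B|Z')$ under the channel $(1-s)\mathcal N_0+s\mathcal M$. The function $h$ is concave on $[0,1]$, and $|h|\le\log d_B$.

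The original and modified channels correspond to $s=\gamma$ and $s'=(1-\beta)\gamma+\beta$. By concavity,

$$
\beta\,[h(1)-h(\gamma)]\le h(s')-h(\gamma)\le\frac{\beta(1-\gamma)}{\gamma}\,[h(\gamma)-h(0)].
$$

Now $I(T;BZ)=I(T;Z)+H(B|Z)-H(B|TZ)$. Hence the decrease is at most

$$
2\beta\log d_B\Big(1+\frac{1-\gamma}{\gamma}\Big)=a\beta.\qquad∎
$$

### C. One Control Qubit

Let $0<\beta<1$, and let $U=\sum_yy\,\Pi_y$ be the spectral decomposition of a unitary. Define an isometry from $A$ to $GA$ by

$$
V_U=\sqrt{1-\beta}\,|0\rangle\otimes\mathbb 1+\sqrt\beta\,|1\rangle\otimes U
=\sum_y|g_y\rangle\otimes\Pi_y,\tag{4}
$$

where $|g_y\rangle=\sqrt{1-\beta}\,|0\rangle+\sqrt\beta\,y|1\rangle$. If $G$ is discarded, the result is the channel $\rho\mapsto(1-\beta)\rho+\beta U\rho U^\dagger$. If $A$ is discarded, the result is the channel that measures $U$ and prepares $|g_y\rangle$.

The following estimates hold uniformly in the input. A similar Schur-complement computation appears in [19].

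**Lemma 10.** Let $\mathcal N$ have full Kraus rank, and let $\omega_{GB}=(\mathrm{id}\otimes\mathcal N)(V_U\rho V_U^\dagger)$. In the notation of (2),

$$
H(G)_\omega\ge(1-|u|^2-\beta)\,\beta\log\frac1\beta,\tag{5}
$$

$$
H(G|B)_\omega\le\big(1-|u|^2-F(\rho,U)\big)\,\beta\log\frac1\beta+\beta\log\frac e\mu.\tag{6}
$$

*Proof.* The smaller eigenvalue $\nu$ of $\omega_G$ is at most the diagonal entry $\beta$, and at least $\det\omega_G=\beta(1-\beta)(1-|u|^2)$. Since $H(G)\ge\nu\log(1/\nu)\ge\nu\log(1/\beta)$, we obtain (5).

For (6), write $\tau=\mathcal N(\rho)$ and $M=\mathcal N(U\rho)=u\tau+M_0$. Then

$$
\omega_{GB}=KK^\dagger+\beta|1\rangle\langle1|\otimes\Sigma,
$$

where

$$
K=\sqrt{1-\beta}\,|0\rangle\otimes\tau^{1/2}+\sqrt\beta\,|1\rangle\otimes M\tau^{-1/2},\qquad
\Sigma=\mathcal N(U\rho U^\dagger)-M\tau^{-1}M^\dagger.
$$

The operator $\beta\Sigma$ is a Schur complement of $\omega_{GB}$, so $\Sigma\succeq0$. As $\operatorname{Tr}M_0=0$, its trace satisfies

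$$
s:=\operatorname{Tr}\Sigma=1-|u|^2-F(\rho,U)\in[0,1].
$$

Furthermore, $K^\dagger K=(1-\beta)\tau+\beta\Lambda$, where $\Lambda=\tau^{-1/2}M^\dagger M\tau^{-1/2}\succeq0$ has trace $1-s$.

For positive operators, $H(K_1+K_2)\le H(K_1)+H(K_2)$. Thus $H(GB)\le H(K^\dagger K)+H(\beta\Sigma)$. By Klein's inequality and $\tau\succeq\mu\mathbb 1$,

$$
H(K^\dagger K)\le-\operatorname{Tr}(K^\dagger K\log\tau)+1-\operatorname{Tr}K^\dagger K
\le(1-\beta)H(\tau)+\beta(1-s)\log\frac1\mu+\beta s.
$$

We also have $H(\beta\Sigma)\le\beta s\log\frac{d_B}{\beta s}$, and $H(B)\ge(1-\beta)H(\tau)$ by concavity. Combining these bounds with $d_B\le1/\mu$ and $s\log(e/s)\le1$ gives (6). ∎

## Appendix B: Proof of Lemma 2

The channels form a convex body in the real affine space of trace-preserving, Hermiticity-preserving maps. Its interior consists of the channels of full Kraus rank, and its boundary has measure zero. The channels with a classical letter form a closed set, by compactness of the unit sphere. We show that this set has measure zero.

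Choose Hermitian $O_1,O_2$ on $B$ such that $\mathbb 1,O_1,O_2$ are linearly independent, and put $K_i=\mathcal N^\dagger(O_i)$. A classical letter is an eigenvector of both $K_1$ and $K_2$, so it forces $\det[K_1,K_2]=0$. This determinant is a polynomial in $\mathcal N$.

On the affine space, $(K_1,K_2)$ ranges over all Hermitian pairs. Take $K_1=\operatorname{diag}(1,\dots,d)$, and let $K_2$ have zero diagonal and entries $\mathrm i/(j-k)$ for $j\ne k$. Then $-\mathrm i[K_1,K_2]$ has zero diagonal and all other entries equal to one. Its eigenvalues are $d-1$ and $-1$, so the polynomial is not identically zero. Its zero set therefore has measure zero.

Finally, the minimum in (3) is attained, since $F$ is continuous in $\rho$. Suppose that it is zero at $\rho$. The Heisenberg–Weyl operators span all operators, hence $\mathcal N(K\rho)=\operatorname{Tr}(K\rho)\mathcal N(\rho)$ for every $K$. Let $\psi$ be an eigenvector of $\rho$ with positive eigenvalue. Taking $K=|\phi\rangle\langle\psi|$ with $\phi\perp\psi$ shows that $\psi$ is a classical letter. ∎

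## Appendix C: Proof of Theorem 3

We begin with an arbitrary state $\rho_{XTA^n}$, where $X$ is classical. The reference $T$ is trivial for Theorem 3, and will be used in Appendix E.

### A. Construction

Fix $\beta\in(0,1)$ and integers $\ell,k\ge0$ with $\ell+k<n$. Permute the $n$ inputs by a uniformly random permutation $\pi$, and call the permuted systems $A_1,\dots,A_n$. Draw independent uniform Heisenberg–Weyl operators $U_1,\dots,U_n$. Then proceed as follows.

1. For $j\le\ell$, perform the projective measurement of $U_j$ on $A_j$, and record the eigenvalue $Y_j$.
2. For $\ell<j\le\ell+k$, apply $V_{U_j}$ to $A_j$, producing a qubit $G_j$.
3. Leave the other inputs unchanged.

Set $W_0=(\pi,U^n)$ and $W=(W_0,Y^\ell)$. This defines an ensemble of states on $TGA^n$, indexed by $(X,W)$. Unless marked by $\rho$, the information quantities below refer to this ensemble after $\mathcal N^{\otimes n}$.

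### B. Guaranteed Rate

Fix $W_0$, and discard $Y^\ell$ and $G$. At each of the first $\ell$ positions, $\mathcal N$ has been replaced by another channel. At each of the next $k$, it has been replaced by $(1-\beta)\mathcal N+\beta\,\mathcal N(U_j\cdot U_j^\dagger)$. The permutation does not affect the mutual information.

We make the replacements one at a time, as in [23], and apply Lemma 9 with reference $XT$ and with $Z$ consisting of the other outputs. For the first $\ell$ positions, we use the lemma with weight one. This gives

$$
I(XT;B^n|W_0)\ge I(XT;B^n)_\rho-a(\ell+k\beta).\tag{7}
$$

### C. Conditional Purity

For the analysis, imagine measuring $U_j$ on every $A_j$, with outcomes $Y_1,\dots,Y_n$. For $j>r$, let $\rho_{j|r}$ be the state of $A_j$ after the first $r$ measurements, conditioned on $(X,\pi,U^r,Y^r)$. Define

$$
P_n(r)=\mathbb E\operatorname{Tr}\rho_{j|r}^2\in[0,1],\qquad 0\le r<n.
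$$

Since $\pi$ is uniform, this does not depend on the choice of $j>r$. For $r+1<n$, the state $\rho_{n|r}$ is a conditional average of $\rho_{n|r+1}$. Purity is convex, so $P_n$ is nondecreasing. Notice that $P_n$ depends on neither $\beta$ nor $p$.

The operator $U_j$ is independent of $\rho_{j|r}$. By orthogonality of the Heisenberg–Weyl operators,

$$
\mathbb E\,|\operatorname{Tr}(U_j\rho_{j|r})|^2=P_n(r)/d.\tag{8}
$$

### D. Excess Rate

Let $S\subseteq\{\ell+1,\dots,\ell+k\}$, and write $S_j=\{i\in S:i<j\}$. By the chain rule and strong subadditivity,

$$
I(G_S;B^n|XW)\ge\sum_{j\in S}\big[H(G_j|G_{S_j}XW)-H(G_j|B_jXW)\big].\tag{9}
$$

The first entropy does not involve the channel inputs or outputs. By (4), its conditioning qubits $G_{S_j}$ can be prepared from $Y_{\ell+1},\dots,Y_{j-1}$. Data processing, (5), and (8) yield

$$
H(G_j|G_{S_j}XW)\ge H(G_j|Y_{\ell+1}^{j-1}XW)
\ge\Big(1-\frac{P_n(j-1)}d-\beta\Big)\beta\log\frac1\beta.
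$$

Given $(X,W)$, the state of $G_jB_j$ is the one in Lemma 10, with input $\rho_{j|\ell}$ and unitary $U_j$. By (3), (6), and (8),

$$
H(G_j|B_jXW)\le\Big(1-\frac{P_n(\ell)}d-\kappa\Big)\beta\log\frac1\beta+\beta\log\frac e\mu.
$$

Put $\Delta_n=P_n(\ell+k)-P_n(\ell)\ge0$. Substituting into (9) and using monotonicity of $P_n$, we obtain

$$
I(G_S;B^n|XW)\ge|S|\,\beta\Big[(\kappa-\beta-\Delta_n)\log\frac1\beta-\log\frac e\mu\Big].\tag{10}
$$

### E. Choice of Parameters

Choose $\eta\in(0,1)$ with $\kappa-2\eta>ac$. Take a sequence of ensembles with $\frac1nI(X;B^n)_\rho\to C(\mathcal N)$. By a diagonal argument, there is a subsequence along which

$$
P_n(\lfloor sn\rfloor)\to P(s)\qquad\text{for every rational }s\in(0,1).
$$

The function $P$ is bounded and nondecreasing, so it has a limit $P(0^+)$. Fix a rational $q\in(0,1/2)$ with $P(2q)-P(0^+)\le\eta$.

For a rational $t\in(0,q)$, set $\ell=\lfloor tn\rfloor$ and $k=\lfloor qn\rfloor$. Along the subsequence,

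$$
\limsup_n\Delta_n\le P(2q)-P(t)\le\eta.
$$

The same $q$ works for every $t$. Thus the measured fraction can be made arbitrarily small while the coupled fraction stays fixed.

Let $\beta\le\eta$, and apply Lemma 8 with the classical variable $(X,W)$. The guaranteed rate is bounded by (7), since $I(XW;B^n)\ge I(X;B^n|W_0)$. The excess rate is bounded by (10), with $\mathbb E|S|=pk$. Let $n\to\infty$ and then $t\to0$. For $\delta=aq\beta<C(\mathcal N)$, closure gives

$$
E_p(\delta)\ge\frac{p\,\delta}{a}\Big[(\kappa-2\eta)\log\frac{aq}{\delta}-\log\frac e\mu\Big].\tag{11}
$$

As $\kappa-2\eta>ac$, the right-hand side is at least $pc\,\delta\log(1/\delta)$ for all $\delta$ below a threshold that does not depend on $p$. ∎

## Appendix D: Proof of Theorem 6

Both bounds are continuous in $\delta$. By Theorem 1, it suffices to bound $\frac1nI(G;B^n|X)$ for states (1) with $\frac1nI(X;B^n)\ge C(\mathcal N)-\delta$.

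### A. Entanglement-Breaking Channels

Here we may take $n=1$. Let $\chi(\rho)$ be the largest output Holevo information of an ensemble with average input $\rho$. Refining each $\varphi_A^x$ into such an ensemble gives

$$
I(X;B)+\sum_xp_X(x)\chi(\varphi_A^x)\le C(\mathcal N).
$$

The average of $\chi(\varphi_A^x)$ is therefore at most $\delta$. By concavity of $f$, it is enough to show that every input $\varphi_{GA}$ with marginal $\rho$ on $A$ satisfies

$$
\mu\,I(G;B)\le2\chi(\rho)+d^2f(4\chi(\rho)).\tag{12}
$$

By data processing, assume that $|\varphi\rangle=\sum_j\sqrt{r_j}\,|j\rangle|j\rangle$, with all $r_j>0$. Let $\omega_{GB}$ be the output, and put $\tau=\mathcal N(\rho)$, $\sigma=\omega_G\otimes\tau$, and $\Gamma=\omega-\sigma$. The tangent inequality for the operator concave logarithm gives

$$
I(G;B)=D(\omega\|\sigma)\le\int_0^\infty\operatorname{Tr}\big[\Gamma(\sigma+t)^{-1}\Gamma(\sigma+t)^{-1}\big]dt.
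$$

The function

$$
L(x,y)=\int_0^\infty\frac{dt}{(x+t)(y+t)}=\frac{\log x-\log y}{x-y}
$$

decreases in each argument and is homogeneous of degree $-1$. Expanding in an eigenbasis of $\sigma$, and using $\tau\succeq\mu\mathbb 1$, we get

$$
\mu\,I(G;B)\le\sum_jr_j\|\mathcal N(|j\rangle\langle j|)-\tau\|_2^2
+\sum_{j\ne k}r_jr_kL(r_j,r_k)\|\mathcal N(|j\rangle\langle k|)\|_2^2.
$$

The first sum is at most $2\chi(\rho)$, by Pinsker's inequality.

The terms of the second sum are symmetric in $j,k$, so suppose $r_j\ge r_k$. Put $x=r_k\|\mathcal N(|j\rangle\langle k|)\|_2^2\le r_k$. Since $r_jL(r_j,r_k)\le1+\log(r_j/r_k)$, the corresponding term is at most $f(x)$.

To bound $x$, let $\phi_v$ be the projector onto $(|j\rangle+\mathrm i^v|k\rangle)/\sqrt2$, for $v=0,1,2,3$. Since $\frac{r_k}2\sum_v\phi_v\preceq\rho$, some ensemble for $\rho$ contains each $\phi_v$ with weight $r_k/2$. Moreover,

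$$
\mathcal N(|j\rangle\langle k|)=\frac12\sum_v\mathrm i^v\big(\mathcal N(\phi_v)-\tau\big).
$$

The Cauchy–Schwarz and Pinsker inequalities give

$$
x\le r_k\sum_v\|\mathcal N(\phi_v)-\tau\|_2^2\le4\chi(\rho).
$$

This proves (12) and part (a).

### B. Depolarizing Channels

We use a version of King's decomposition into dephasing channels [24], and keep a remainder term. Let $\lambda=1-\varepsilon$, and let $h_0$ be the output entropy of a pure input. Then $C(\mathcal N)=\log d-h_0$ [24].

We claim that for every state $\rho_{AZ}$, there is a measurement on $A$, with outcome $Y$, such that

$$
H(BZ)\ge h_0+b\,\alpha+H(Z|Y),\qquad\alpha=1-\|\rho_A\|_\infty.\tag{13}
$$

Write $\rho_A=\sum_jr_j|j\rangle\langle j|$, and let $\mathcal P$ dephase in this basis. Let $z_1,\dots,z_d$ be independent uniform cube roots of unity, and let $\mathcal P_z$ dephase in the basis

$$
|\xi_y^z\rangle=\frac1{\sqrt d}\sum_jz_je^{2\pi\mathrm ijy/d}|j\rangle,\qquad y=1,\dots,d.
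$$

The average of $\mathcal P_z$ maps $|j\rangle\langle j|$ to $\mathbb 1/d$, and multiplies each $|j\rangle\langle k|$ with $j\ne k$ by $1/d$. Hence

$$
\mathcal N=s\,\mathbb E_z[\lambda\,\mathrm{id}+\varepsilon\mathcal P_z]+(1-s)\,\mathcal N\circ\mathcal P,\qquad
s=\frac{\lambda}{\lambda+\varepsilon/d},\tag{14}
$$

where $1-s\ge\varepsilon/d$.

The channel $\lambda\,\mathrm{id}+\varepsilon\mathcal P_z$ has the dilation $|\xi_y^z\rangle\mapsto|\xi_y^z\rangle_B|e_y\rangle_E$, with $\langle e_y|e_{y'}\rangle=\lambda$ for $y\ne y'$. The outcome $Y_z$ of measuring $A$ in this basis is uniform. The Gram matrix of the $e_y$ then shows that $H(E)=h_0$. If $T$ purifies $AZ$, this channel satisfies

$$
H(BZ)=H(E)+H(T|E)\ge h_0+H(T|Y_z)=h_0+H(Z|Y_z).
$$

The inequality holds because $E$ can be prepared from $Y_z$, and the last equality holds because $TZ$ is pure given $Y_z$.

Under $\mathcal N\circ\mathcal P$, the output is prepared from the eigenbasis outcome $Y_0$. Thus $H(BZ)\ge H(\mathcal N(\rho_A))+H(Z|Y_0)$. By Pinsker's inequality,

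$$
H(\mathcal N(\rho_A))-h_0=\sum_jr_jD\big(\mathcal N(|j\rangle\langle j|)\,\|\,\mathcal N(\rho_A)\big)
\ge2\lambda^2\sum_jr_j(1-r_j)^2\ge\frac{\lambda^2\alpha}2,
$$

since every eigenvalue other than the largest is at most $1/2$. Concavity of entropy in (14) proves (13), with the choice of measurement included in $Y$.

Now apply (13) successively to $A_1,\dots,A_n$, conditioned on $X$ and the earlier outcomes, with $Z$ consisting of the later outputs. Let $\alpha_i$ be the parameter at step $i$, and let $\bar\alpha=\frac1n\sum_i\mathbb E\alpha_i$. Then $H(B^n|X)\ge n(h_0+b\bar\alpha)$. Hence $I(X;B^n)\le n(C(\mathcal N)-b\bar\alpha)$, which implies $\bar\alpha\le\delta/b$.

A state with largest eigenvalue $1-\alpha$ has entropy at most $f(\alpha)+\alpha\log d$. By the chain rule, data processing, and concavity,

$$
I(G;B^n|X)\le2H(A^n|X)\le2\sum_iH(A_i|XY^{i-1})\le2n\big[f(\bar\alpha)+\bar\alpha\log d\big].
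$$

This proves part (b). ∎

## Appendix E: Proof of Theorem 7

Take pure states $\rho_{TA^n}$ with $\frac1nI(T\rangle B^n)_\rho\to Q(\mathcal N)$, and apply the construction in Appendix C with $X$ trivial. Given $W_0$, the marginal on $T$ is unchanged. Data processing and (7) therefore give

$$
I(T\rangle B^nW)\ge I(T\rangle B^nW_0)\ge I(T\rangle B^n)_\rho-a(\ell+k\beta).
$$

Inequality (10), with $|S|=k$, bounds $I(G;B^n|W)$ from below.

Let $\varphi^w_{TGA^n}$ be the state conditioned on $W=w$. Form a tensor product of $N$ such states, with the frequencies of $w$ tending to $p_W$ as $N\to\infty$. Let $A_1$ collect the systems $T$, and let $A_2$ collect the systems $G$. Per block, the coherent information of $A_1$ tends to $I(T\rangle B^nW)$, and the mutual information of $A_2$ with the output tends to $I(G;B^n|W)$.

By weak monotonicity, $H(A_1|A_2)\ge I(A_1\rangle B^{nN})$. Thus Theorem 1(c) yields

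$$
\frac1n\Big(I(T\rangle B^nW),\ \frac12I(G;B^n|W)\Big)\in\mathcal Q(\mathcal N)
$$

whenever the first coordinate is positive. Choose the subsequence and $q$ as in Appendix C-E, and let $n\to\infty$ and then $t\to0$. With $\delta=aq\beta<Q(\mathcal N)$, the guaranteed rate is at least $Q(\mathcal N)-\delta$. The second rate is at least half the right-hand side of (11) with $p=1$, and the theorem follows. ∎
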